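# Approximating Combined Linear and Non-Linear Objectives in Spanning Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dell'Amico and Maffioli classified 56 spanning tree problems in which a linear objective is combined with a non-linear one: 24 are polynomial and 32 are NP-complete. We strengthen their classification by showing that none of the 32 has a polynomial approximation scheme, unless P = NP. For non-negative weights we obtain sharper results. The two problems that minimize the smallest weighted flow have exactly the approximation threshold of the prize-collecting Steiner tree problem. Their maximization versions have thresholds asymptotic to n and n/4. Maximizing the smallest valence reduces, with a constant loss, to max-min allocation. For the largest valence, an additive error of one heaviest edge is NP-hard to achieve, and over minimum spanning trees so is the ratio 2 + δ, for some δ > 0.

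## 1 Foreword

A weighted sum is the usual way to optimize two criteria at once. Dell'Amico and Maffioli [7] studied it for spanning trees, pairing the linear objective with each of fourteen non-linear ones. Their main result says which of the resulting problems are polynomial and which are NP-complete. It does not say how well the hard ones can be approximated, and that is our subject.

Some of these problems have since been studied under other names.

- Ratios O(log n) follow from [15, 16] for minimizing cost plus diameter, cost plus radius, and cost plus the sum of the distances from a root. The corresponding maximization problems have no approximation scheme [11].
- The largest valence, or weighted degree, is NP-hard to approximate within 2 − ε [12]. It can be approximated within 4 at no increase in cost [10], and the matroid rounding of [13, 14] gives 3.
- The ratio 2, at no increase in cost, is attained in two special cases of the valence problem: unit weights [19] and the assignment of jobs to machines [18].

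We show that these last two results have no common extension to weighted spanning trees, unless P = NP (Theorem 5.2). Our other principal results concern the smallest flow (Theorems 4.1 and 4.2) and the smallest valence (Theorems 5.3 and 5.4). We know of no earlier approximation ratio for these combined objectives. The remaining statements are short and complete the picture. Gaps between the upper and lower bounds remain for the path, sum-of-flows and valence objectives.

Section 2 fixes the notation and summarizes the results. Sections 3 to 5 treat the objectives by families. An appendix proves a hardness lemma used in Section 5.

## 2 Notation, problems and objectives

An instance consists of a connected graph G = (V, E) with n vertices, weightings w₁, w₂ : E → W with W ∈ {ℕ, ℤ}, a rational λ ∈ (0, 1) and, where needed, a root ρ. The value of a spanning tree T is

f(T) = λ w₁(T) + (1 − λ) z(T),

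where z is a function from Table 1, computed with w₂. As in [7], ⟨z, ≤, W⟩ is the minimization problem and ⟨z, ≥, W⟩ the maximization problem. The optimum is f\*. An algorithm has ratio β if f(T) ≤ βf\* (for maximization, f(T) ≥ f\*/β).

If deleting e from T leaves k vertices on the side not containing ρ, then e has *rooted flow* k and *flow* k(n − k). The *valence* of a vertex is the total w₂-weight of its edges in T.

**Table 1: Objectives that give hard problems with weights in ℕ**

| Name | Acronym | z(T) |
|---|---|---|
| MINLEAF, MAXLEAF | ml, Ml | least, greatest weight of an edge at a leaf |
| MINFLOW | mf | least product of weight and flow |
| MINROOTEDFLOW | mrf | least product of weight and rooted flow |
| SUMROOTEDFLOW | Σrf | sum of the distances from ρ |
| MAXPATH | Mp | diameter |
| MAXROOTEDPATH | Mrp | greatest distance from ρ |
| MINVALENCE, MAXVALENCE | mv, Mv | least, greatest valence |

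We use three auxiliary problems.

PRIZE-COLLECTING STEINER TREE (PCST). Given a rooted graph with non-negative edge costs and vertex penalties, find a tree containing the root that minimizes its cost plus the penalties of the vertices it omits. It has a 1.7994-approximation [1]. Its special case STEINER TREE is NP-hard to approximate within any ratio below 96/95 [6].

MAX-MIN ALLOCATION. Distribute items among players with non-negative additive valuations so as to maximize the least value received. For every fixed ε > 0, instances of size N have an O(N^ε)-approximation in randomized polynomial time [5].

HP2. Decide whether a graph has a Hamiltonian path between two given vertices r and s. This is NP-complete.

**Theorem 2.1** *Assume P ≠ NP. None of the 32 NP-complete problems of [7] has a polynomial-time approximation scheme (PTAS). For the 18 with weights in ℤ, even the sign of f\* is NP-hard to determine. The 14 with weights in ℕ have the status shown in Table 2.*

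In the table a "∗" marks a problem solved exactly in [7]. The *threshold* is the infimum of the ratios attainable in polynomial time.

**Table 2: Approximability with weights in ℕ**

| Name | ≤ | ≥ |
|---|---|---|
| MINLEAF | ∗ | no finite ratio |
| MAXLEAF | no finite ratio | ∗ |
| MINFLOW | threshold of PCST | threshold (1 ± o(1)) n/4 |
| MINROOTEDFLOW | threshold of PCST | threshold (1 ± o(1)) n |
| SUMROOTEDFLOW | no PTAS; O(log n) [16] | no PTAS [11] |
| MAXPATH, MAXROOTEDPATH | no PTAS; O(log n) [15] | no PTAS [11] |
| MINVALENCE | ∗ | at least 2; randomized O(n^ε) |
| MAXVALENCE | between 2 [12] and 3; see also Theorem 5.2 | ∗ |

We settle the weights in ℤ at once. Take an instance of the recognition problem with target t. All values of f are multiples of a known rational, so we can move t slightly, without changing the answer, until no tree has value exactly t. Subtract t/(λ(n − 1)) from every w₁(e), and multiply both weightings by a positive integer that clears denominators. The new objective is a positive multiple of f − t, so the sign of its optimum gives the answer.

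From now on all weights are in ℕ. In every reduction λ = 1/2, and we write g = 2f = w₁ + z.

## 3 Bottleneck functions

The reductions of [7] for the leaf objectives already give the strongest possible bound, once the weights are changed.

**Theorem 3.1** *For ⟨ml, ≥, ℕ⟩ and ⟨Ml, ≤, ℕ⟩ it is NP-hard to decide whether f\* = 0.*

*Proof.* Add pendant edges at r and s to an instance of HP2, and let w₁ = 0. A spanning tree with no further leaf exists exactly when the answer is YES. For ml, give weight 1 to the pendant edges and 0 to the others. For Ml, exchange these weights. □

## 4 Flows and paths

Minimizing the smallest flow leads to the following problem. We are given costs a ≥ 0 on E, a vertex v, a non-empty set Q ⊆ V − v and a number c ≥ 0. A *split* is a spanning forest F consisting of two trees T₀ and T₁, where T₀ contains Q and T₁ contains v. Its value is a(F) + c|V(T₁)|.

Unlike in PCST, the vertices outside T₀ must still be connected. The next lemma shows that their connection cost can be turned into penalties without loss.

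**Lemma 4.1** *For any constant β, a polynomial β-approximation for PCST gives one for the split of least value.*

*Proof.* Run Kruskal's algorithm with costs a. Each accepted edge merges two clusters, and it is a cheapest edge leaving either of them. Call it *inner* if neither cluster contains v, and let I be the set of inner edges.

The components of (V, I) are {v} and sets K₁, …, K_s, numbered in the order in which they join the cluster of v. Let e_i be the edge by which K_i joins. It is a cheapest edge leaving K_i, and its other end is v or lies in some K_j with j < i.

We claim that some optimal split contains I. Take an optimal split F, and let e be the first inner edge, in Kruskal's order, that is not in F. It merges two clusters A and B. Each is spanned by earlier inner edges, hence by a subtree of F. There are two cases.

- A and B lie in the same tree of F. Then the cycle of F + e has another edge e′ leaving A.
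- They lie in different trees, say A in T₁. Then let e′ be the first edge of the path in T₁ from A to v.

In both cases F + e − e′ is a split, since no vertex moves from T₀ to T₁. Its value is no larger, because a(e) ≤ a(e′). No earlier inner edge leaves A, so none has been removed. Repeating the exchange proves the claim.

Now delete v and contract each K_i. Give K_i the penalty a(e_i) + c|K_i|. Choose as root a node that meets Q, and make the other nodes that meet Q mandatory by sufficiently large penalties. Let p\* be the optimum of this PCST instance.

In an optimal split containing I, the tree T₀ contracts to a feasible PCST solution. Each K_i in T₁ has its own edge towards v, of cost at least a(e_i). So the split has value at least a(I) + p\*.

Conversely, let S be a PCST solution of value p that contains the mandatory nodes. Take I, the edges of S, and e_i for every K_i not in S. From any omitted node these edges lead, through decreasing indices, either to S or to v. We therefore obtain a split in which T₁ contains only v and omitted nodes. Its value is at most a(I) + p. If p ≤ βp\*, this is at most β times the optimum. □

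**Theorem 4.1** *For any constant β, a polynomial β-approximation for PCST gives one for ⟨mrf, ≤, ℕ⟩ and for ⟨mf, ≤, ℕ⟩.*

*Proof.* Put a = λw₁ and b = (1 − λ)w₂. We try every edge e = (u, v), in both directions, as the edge that determines z in an optimal tree. We skip the choices for which no split exists, and return the best tree found.

For mrf, apply Lemma 4.1 with Q = {ρ, u} and c = b(e). Any split F gives a spanning tree F + e, whose value is at most a(e) plus the value of F. For the right choice of e, equality holds for the split obtained from the optimal tree. The ratio β follows.

For mf, we also try every j ≤ n/2 as the size of the smaller side of e, which we take to be the side of v. For all k,

k(n − k) ≤ j² + (n − 2j)k,

with equality at k = j. Apply the lemma with Q = {u} and c = b(e)(n − 2j) ≥ 0. The same argument works, with the non-negative constant a(e) + b(e)j² in place of a(e). □

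**Theorem 4.2** *For any constants β and ε > 0, a polynomial β-approximation for ⟨mrf, ≤, ℕ⟩ or for ⟨mf, ≤, ℕ⟩ gives a (β + ε)-approximation for PCST.*

*Proof.* Let H be a connected PCST instance with h vertices, root ρ and optimum p\*. Compute a solution of value U ≤ 2p\*; we may assume U > 0.

Cap all penalties at U. This is harmless, because a solution that pays a capped penalty can be replaced by the one already computed. For a small η > 0, scale so that U = h/η, and round all costs and penalties up to integers. They increase the optimum by at most 2h, and the penalties are now polynomially bounded.

Construct G from H as follows. Hang on each vertex as many leaves as its penalty. Add a vertex v adjacent to all vertices of H. Let w₁ be the cost on the edges of H and 0 elsewhere. Let w₂ be 1 on e = (ρ, v), and so large elsewhere that every β-approximate tree contains e and attains z on e.

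For such a tree T, the side of ρ in T − e meets H in a tree S. We have w₁(T) ≥ cost(S), and the number k of vertices on the side of v is at least the penalty paid by S. So for mrf the value of S is at most g(T).

Conversely, joining to v the vertices omitted by an optimal S gives a tree with g ≤ p\* + 3h ≤ (1 + 6η)p\*. This proves the statement for mrf.

For mf, hang K further leaves on ρ and multiply w₁ by K. Choose K so that the total number n of vertices is at most (1 + η)K. Then Kk ≤ k(n − k) ≤ (1 + η)Kk. After division by K, the same argument applies with an extra factor 1 + η. □

**Corollary 4.1** *Problems ⟨mrf, ≤, ℕ⟩ and ⟨mf, ≤, ℕ⟩ have the same threshold as PCST. Unless P = NP, it lies between 96/95 and 1.7994.*

For maximization, an obvious algorithm is essentially best possible.

**Theorem 4.3** *Problems ⟨mrf, ≥, ℕ⟩ and ⟨mf, ≥, ℕ⟩ can be approximated within n and n/4 + 2, respectively. For every ε > 0, the ratios (1 − ε)n and (1 − ε)n/4 are NP-hard to achieve.*

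*Proof.* Let T′ and T″ be maximum spanning trees for w₁ and w₂, and let μ be the least w₂-weight in T″. Every spanning tree has an edge of w₂-weight at most μ.

Rooted flows lie in [1, n − 1], so f\* ≤ f(T′) + (n − 1)f(T″) for mrf. Flows lie in [n − 1, n²/4], so f\* ≤ f(T′) + (n/4 + 1)f(T″) for mf. The better of the two trees has the stated ratio.

For hardness take an instance of HP2 with h vertices. Let w₁ = 0, and let w₂ be 1 on the original edges and very large on the edges added below.

For mrf put ρ = r and hang K leaves on s. A Hamiltonian r–s path gives z ≥ K. Without one, every spanning tree has an original vertex other than r and s as a leaf, and z = 1.

For mf hang K leaves on each of r and s. The two cases give z ≥ K² and z ≤ n − 1. Taking K to be a large constant multiple of h proves both bounds. □

**Theorem 4.4** *Unless P = NP, problems ⟨Mrp, ≤, ℕ⟩, ⟨Mp, ≤, ℕ⟩ and ⟨Σrf, ≤, ℕ⟩ have no PTAS.*

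*Proof.* Take a STEINER TREE instance with h vertices and optimum o > 0. Let ρ be a terminal, and compute U with o ≤ U ≤ 2o. The original edges keep their costs as w₁ and have w₂ = 0. Add a vertex α, joined to ρ with w₂ = 0 and to every other original vertex with w₂ = L. All new edges have w₁ = 0.

Call a spanning tree *proper* if no path from a terminal to ρ uses α. A proper tree contains a Steiner tree. Let ε < 1/5.

For Mrp and Mp let L = 2U, and hang an edge with w₂ = L on each terminal. Attaching to α the vertices outside an optimal Steiner tree gives g ≤ o + L for Mrp and g ≤ o + 2L for Mp. Every tree has z ≥ L (resp. 2L), and an improper one has z ≥ 2L (resp. 3L). So a (1 + ε)-approximate tree is proper and has w₁ ≤ o + ε(o + 2L) ≤ (1 + 9ε)o.

For Σrf let L = 1, scale so that U = ⌈h/ε⌉, and round the costs up. Hang 3U leaves on each terminal by edges of weight zero. The optimum of g is at most o + 2h ≤ (1 + 4ε)o, while an improper tree has g ≥ 3U. So a (1 + ε)-approximate tree is proper and has w₁ ≤ (1 + ε)(1 + 4ε)o.

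In each case a PTAS would give one for STEINER TREE. □

## 5 Valence

We begin with the largest valence. The first statement follows from the rounding technique of Király, Lau and Singh [13], extended to knapsack constraints in [14]. We include it to set the scale for our lower bound.

**Theorem 5.1** *For ⟨Mv, ≤, ℕ⟩ one can find in polynomial time a tree with f(T) ≤ f\* + 2(1 − λ)ω ≤ 3f\*, where ω is the largest w₂-weight in an optimal tree.*

*Proof.* Guess ω and delete the heavier edges. Minimize λw₁(x) + (1 − λ)ζ over the points x of the spanning tree polytope whose fractional valences are at most ζ. Then fix ζ.

Let A be the set of vertices whose valence is still constrained. Take an extreme point x minimizing w₁, fix its integral edges, and let F be the set of fractional edges. Suppose F is not empty. The tight rank constraints on F are spanned by a chain whose successive differences have positive integer mass. Hence |F| ≤ x(F) + |A|.

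So A is not empty, and for some v ∈ A the sum of 1 − x_e over the edges of F at v is at most 2. Drop the constraint of v, whose final valence can be at most ζ + 2ω, and repeat. □

For unit weights the error 2ω can be reduced to ω [19]. We show that this is impossible in general. The proof combines two gap problems. The first forces many vertices to carry two heavy edges, and the second forces one of those vertices to carry a light edge as well.

The first is due to Feige [9]. Consider formulas with three literals per clause in which every variable occurs exactly five times. For some γ > 0, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction γ of the clauses.

The second is proved in the appendix.

**Lemma 5.1** *For every integer q ≥ 2 there is an integer D with the following property. Given a family of subsets of a set P, with each point in at most D members, it is NP-hard to distinguish the cases:*

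*(a) some set of at most |P|/q points meets every member;*

*(b) every set of at least |P|/q points contains a member.*

**Theorem 5.2** *There is an integer D such that, for w₁ with values in {0, 1} and w₂ with values in {0, 1, D}, it is NP-hard to distinguish the cases:*

*(a) some minimum spanning tree for w₁ has all valences at most D;*

*(b) every minimum spanning tree for w₁ has a valence of at least 2D + 1.*

*Proof.* Fix q > 210/γ and take D from Lemma 5.1. Apply both gap reductions to the same instance of SAT. We obtain a formula with m clauses and a set family, which are either both YES instances or both NO instances. Taking disjoint copies preserves both gaps, so we may assume that |P| = N, where N = 10m is a multiple of q.

*Construction.* Number the occurrences of each variable x by i ∈ ℤ₅, and create vertices t(x,i), f(x,i) and r(x,i). Create one vertex for each clause. These N vertices are the *ports*, and we identify them with the points of P in any way.

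Each pair {t(x,i), f(x,i)} forms a *cell*, and so does each clause vertex. Every cell receives one more vertex, its *exit*. The ports r(x,i), together with N/q *spare* vertices, form the *hub*. The vertices of each cell, and those of the hub, are joined by a path with w₂ = 0.

The following edges are *heavy* and have w₂ = D:

- (f(x,i), r(x,i)) and (t(x,i), r(x,i+1)), for all x and i;
- an edge from the clause containing the i-th occurrence of x to t(x,i) if that occurrence is positive, and to f(x,i) otherwise;
- all edges between exits and spare vertices.

All edges so far have w₁ = 0. Finally, for each member of the family add a *job* vertex, joined to the ports of that member by edges with w₁ = w₂ = 1.

The graph without the jobs is connected. So the minimum spanning trees for w₁ are exactly the spanning trees in which every job is a leaf.

*The YES case.* Fix a satisfying assignment. If x is true, select the five edges from the ports f(x,i) to the hub; otherwise select those from the ports t(x,i). For each clause select the edge of one true literal. The selected edges form a matching. Together with the zero-weight paths they form a spanning tree of the graph without the jobs.

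Let O be a set of at most N/q ports meeting every member. Delete the selected edges that touch O. This separates at most N/q components from the hub. Reconnect each by an edge from one of its exits to a spare vertex of its own. Attach each job to a port in O.

Every vertex now has at most one heavy edge and no job edge, or else no heavy edge and at most D job edges. This gives (a).

*The NO case.* Suppose a minimum spanning tree has all valences at most 2D. No vertex has three heavy edges, and a port with two carries no job. The set of ports with two heavy edges therefore contains no member of the family, so it has fewer than N/q elements.

Delete the jobs, the heavy edges at spare vertices (at most 2N/q), and one heavy edge at each port that has two. Then add all edges with w₂ = 0. The remaining heavy edges form a matching, and at most c = 3N/q components do not contain the hub.

A clause now has at most one heavy edge. So a component without the hub contains at most one pair cell and at most two clauses. For the same reason, every pair cell in the component of the hub has an edge directly to the hub.

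Call x *regular* if all five of its cells have an edge to the hub. At most c variables are not regular. For a regular x, if cell i is attached through t(x,i), then r(x,i+1) is occupied and cell i + 1 must be attached through t(x,i+1). So the five cells are attached all through their t-ports or all through their f-ports. Set x false in the first case and true in the second.

A clause in the component of the hub is matched to a port of some variable. If that variable is regular, the port is not one of those matched to the hub, so the literal is true. Hence at most 2c + 5c = 210m/q < γm clauses are falsified, a contradiction. This gives (b). □

**Corollary 5.1** *Unless P = NP, there is δ > 0 such that no polynomial algorithm achieves either of the following:*

*(i) ratio 2 + δ for the least possible largest valence among the minimum spanning trees for w₁;*

*(ii) f(T) ≤ f\* + (1 + δ)(1 − λ) max w₂ for ⟨Mv, ≤, ℕ⟩.*

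*Proof.* Take δ < 1/D. Part (i) is immediate. For (ii), multiply w₁ by 2D + 1 and let C be the cost of a minimum spanning tree. In case (a) some tree has g ≤ C + D. In case (b) every tree has g ≥ C + 2D + 1. □

We now turn to ⟨mv, ≥, ℕ⟩. No ratio below 2 is possible unless P = NP, by the reduction of [7] with w₁ = 0. Indeed, give weight 1 to the edges of an HP2 instance and add pendant edges of weight 2 at r and s. The best least valence is then 2 or 1, according to the answer.

For the algorithm, suppose that some tree has all valences at least τ > 0, and scale w₂ so that τ = 1. Fix θ ∈ (0, 1). An edge is *large* if its weight is at least θ, and *small* otherwise. A vertex is *rich* if it has a large edge in G, and *poor* otherwise.

A *(κ, m)-plan* consists of:

- pairwise disjoint sets C(v), v ∈ V, where C(v) contains only vertices joined to v by small edges; their elements are called *gifts*;
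- a set R of vertices, each u ∈ R having a *partner* p(u) joined to it by a large edge.

We require that no vertex be the partner of more than m vertices. We also require that, for each v ∉ R that is poor or is a gift, the edges from v to C(v) weigh at least κ in total.

A (1 − θ, 1)-plan exists. Root a tree whose valences are all at least 1. Let C(v) be the children of v along small edges, and let p(v) be a child along a large edge, if there is one. A poor vertex or a gift outside R has only small tree edges, and loses less than θ with its parent edge.

The next lemma turns a plan back into a tree. It uses the standard halving of a union of two matchings, as in [2].

**Lemma 5.2** *From a (κ, m)-plan, with m a power of 2, one can construct in polynomial time a spanning tree whose valences are at least min{θ, κ/(8m) − 2θ}.*

*Proof.* Given a matching Π on the current gifts, a *halving* works as follows. Sort each C(v) by decreasing edge weight, and pair its first two elements, its next two, and so on. These pairs and Π form a bipartite graph. Keep the gifts of one colour class.

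At most one end of each edge of Π survives, and exactly one member of each pair. So a set C(v) of weight y retains weight at least (y − θ)/2.

Perform log₂ m halvings, each time pairing as many gifts in R as possible that have the same partner. Afterwards the surviving gifts in R have distinct partners. The edges (u, p(u)) between surviving gifts now form a graph of maximum degree 2, which is a union of three matchings. Perform one halving for each.

At the end, no partner of a surviving gift is a surviving gift. Every set C(v) that had weight at least κ still has weight at least κ/(8m) − θ.

Now let each vertex choose at most one edge:

- a surviving gift in C(v) chooses its edge to v;
- the partner of a surviving gift chooses its edge to that gift;
- every other rich vertex chooses any large edge.

In the graph of chosen edges, each vertex has a large edge or has valence at least κ/(8m) − θ. Each component contains at most one cycle. Delete one edge from each cycle, a small one if possible.

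Deleting a small edge costs its ends less than θ. If the cycle has only large edges, both ends keep a large edge. Finally, extend the forest to a spanning tree. □

We also use a recent theorem [3]. Consider a digraph with prescribed sources and with arc weights at most θ. Suppose it has vertex-disjoint arborescences rooted at the sources, in which every vertex that is not a sink of the digraph has outgoing weight at least K. Then such arborescences with K replaced by K/2¹⁷ − θ can be found in randomized quasi-polynomial time.

**Theorem 5.3** *A β-approximation for MAX-MIN ALLOCATION with n players and 2n items gives a (24β + 2)-approximation for ⟨mv, ≥, ℕ⟩. So this problem has ratio O(n^ε) in randomized polynomial time, for every fixed ε > 0. By the theorem of [3], it has a constant ratio in randomized quasi-polynomial time.*

*Proof.* Let the players be the vertices, and create two items u and u′ for each vertex u. Player v values:

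- item u at w₂(u, v), if (u, v) is small;
- item u′ at 1, if (u, v) is large;
- item v at 1, if v is rich.

All other values are 0. The (1 − θ, 1)-plan gives an allocation of value at least 1 − θ: player v receives C(v), the item p(v)′ if v ∈ R, and the item v if v is not a gift.

Conversely, an allocation of value κ gives a (κ, 1)-plan. Let C(v) be the items of the first kind received by v, and let R be the players that receive an item of the second kind. The requirement holds because neither a poor vertex nor a gift gains anything from its own item.

Take θ = 1/(24β + 1). Then κ ≥ (1 − θ)/β = 24θ, and Lemma 5.2 gives valences at least θ.

The procedure succeeds for every integer τ up to the best possible least valence. Binary search on τ therefore approximates that quantity within 1/θ. The better of the resulting tree and a maximum spanning tree for w₁ has ratio 1/θ + 1 for f.

For the last claim let θ = 2⁻⁴³. Form a digraph with a node for each vertex, a source for each poor vertex, and 1/θ *tokens* for each vertex. The tokens and the nodes of poor vertices are sinks. Let v⁺ be the node of v if v is rich, and the source of v otherwise. For each small edge (v, u), add an arc of the same weight from v⁺ to the node of u. For each large edge (v, u), add arcs of weight θ from v⁺ to all tokens of u.

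Following the (1 − θ, 1)-plan down the rooted tree from the sources gives arborescences with K = 1 − θ. By [3] we find arborescences with outgoing weights at least 2⁻¹⁸. Their arcs along small edges define the sets C(v).

Let R be the vertices that obtain at least 2⁻¹⁹ from tokens. By Hall's theorem they can be given partners so that each partner is used at most 2¹⁹ times. This is a (2⁻¹⁹, 2¹⁹)-plan, and Lemma 5.2 again gives valences at least θ. □

A constant ratio in polynomial time would carry over to a case of the max-min degree arborescence problem of Bateni, Charikar and Guruswami [4]. Consider a digraph with layers L₀ = {s}, L₁, …, L_ℓ, where ℓ ≥ 2 and every arc goes from one layer to the next. A *k-tree* is an out-tree rooted at s in which every vertex outside L_ℓ has k children.

**Theorem 5.4** *Suppose ⟨mv, ≥, ℕ⟩ has a polynomial β-approximation. Given such a digraph and an integer k > (8β)^{ℓ+1} for which a k-tree exists, one can find a ⌊k/(4β)⌋-tree in polynomial time.*

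*Proof.* Discard the vertices not reachable from s. Turn the arcs into edges with w₂ = 1, and let w₁ = 0. Add a vertex r, joined to a new leaf and to all of L₁, …, L_{ℓ−1}. Add a pool of k^ℓ ≤ |L_ℓ| vertices, each joined to all of L_ℓ. The new edges have w₂ = k.

Take a k-tree and match its leaves to the pool. Join r to its leaf, attach each unused vertex to r or to the pool, and extend this forest to a spanning tree. All valences are at least k. So the algorithm returns a tree T with valences at least k/β.

Root at s the component of s formed by the unit edges of T. Since T has no cycle, at most one vertex of this component is adjacent in T to r, and at most k^ℓ are adjacent to the pool. Remove the former with its descendants, and remove the descendants of the latter.

Put d = ⌊k/(4β)⌋. The remaining tree has at most k^ℓ leaves, all in L_ℓ. Each of its other vertices has at least k/β − 2 ≥ 2d children. So a vertex in L_i has at least d^{ℓ−i} leaves below it.

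Call a vertex *good* if it lies in L_ℓ or has d good children in the next layer. A vertex of L_i that is not good has at least d children that either lie in L_{i−1} or lie in L_{i+1} and are not good. By downward induction on i, it has at least d^{ℓ−i+1} leaves below it.

If s were not good, we would have (k/(8β))^{ℓ+1} ≤ d^{ℓ+1} ≤ k^ℓ, contrary to the assumption on k. So s is good, and the good vertices contain a d-tree. □

With the results cited in Table 2, this completes the proof of Theorem 2.1.

## Appendix

Lemma 5.1 is a bounded-degree form of the hardness of hypergraph vertex cover [8]. Since the members may have any constant size, the usual long-code argument becomes short.

We start from LABEL COVER. An instance is a bipartite graph with sides A and B, in which all vertices of A have the same degree, together with a map π_ab : [h] → [h] for each edge. A labelling σ satisfies the edge (a, b) if π_ab(σ(a)) = σ(b). By [9, 17], for every s > 0 it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction s can. Here h and the maximum degree d are constants depending on s.

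*Proof of Lemma 5.1.* Put t = q ln(2q) and choose s < 1/(2qt²). Let P = A × [q]^h. For Z ⊆ P and a ∈ A define

L_Z(a) = { i ∈ [h] : x_i ≠ 1 for all (a, x) ∈ Z }.

Consider any a, a′ ∈ A, possibly equal, with a common neighbour b. The family contains every Z ⊆ {a, a′} × [q]^h for which

π_ab(L_Z(a)) ∩ π_a′b(L_Z(a′)) = ∅.

Each point lies in at most D = d²·2^{2q^h} members.

Suppose σ satisfies all edges. The points (a, x) with x_{σ(a)} = 1 form a fraction 1/q of P. If Z avoids them, then σ(a) ∈ L_Z(a) and σ(a′) ∈ L_Z(a′), and both labels are mapped to σ(b). So Z is not a member, and (a) holds.

Now suppose that (b) fails, so that some set I of at least |P|/q points contains no member. Call a *dense* if I contains at least a fraction 1/(2q) of {a} × [q]^h. At least a fraction 1/(2q) of A is dense. For dense a we have (1 − 1/q)^{|L_I(a)|} ≥ 1/(2q), hence |L_I(a)| ≤ t.

If a and a′ have a common neighbour b, then I ∩ ({a, a′} × [q]^h) is not a member. So π_ab(L_I(a)) and π_a′b(L_I(a′)) intersect; in particular, the lists are not empty.

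Label each dense a by a random element of L_I(a). For each b with a dense neighbour, fix one such neighbour a′, and label b by the image of an independent random element of L_I(a′). Every edge at a dense vertex is satisfied with probability at least 1/t². Some labelling therefore satisfies a fraction at least 1/(2qt²) > s of the edges. Thus (b) holds for every NO instance. □
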